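# NEAR-OPTIMAL ESTIMATION AND INFERENCE FOR EVERY FINITE FAMILY OF LINEAR QUERIES UNDER INTERACTIVE LOCAL DIFFERENTIAL PRIVACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We characterize how accurately $k$ bounded linear functionals can be estimated simultaneously under interactive pure local differential privacy, for every convex dominated model and every finite privacy budget. The answer is a Hellinger modulus in which the privacy channel is chosen with knowledge of the true law. The upper bound uses a sequential protocol that lacks this knowledge, and the lower bound allows full interaction. The bounds on uniform error and confidence-band length match up to universal constants when the failure probability satisfies $\beta\le\min\{1/8,1/(2k)\}$. At constant failure probability they differ by a further factor of order $\log k$ in the sample size, and both extremes occur. For $\varepsilon\le1$ and arbitrary laws on a finite domain, the modulus is equivalent to a bracketing error plus a factorization norm. The modulus also governs agnostic learning of every class of at least two classifiers on a finite domain. For halfspaces on a sufficiently fine $D$-point grid in fixed dimension $d\ge2$, with $\varepsilon\le1$ and $\beta\le1/D$, the optimal error has order $\{\log(1/\beta)/(n\varepsilon^2)\}^{1/(d+1)}$ whenever this quantity is small.

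## 1 INTRODUCTION

Without privacy, one empirical measure serves for thresholds, halfspaces, contingency tables and classification errors alike. Under local differential privacy (LDP), the analyst must decide what each user will report. The best choice depends on both the queries and the unknown population. We ask how much accuracy is attainable for a given family of queries, and how much is lost by not knowing the population when the reports are designed.

The TreeOUE paper (Anonymous, 2027) treats the cumulative distribution function (CDF), using the hierarchy of Cormode et al. (2019). Its bound adds a noise term for grid thresholds to an approximation term that depends on the population. Its bands hold for every law because each threshold lies between two grid thresholds. They are short when public regularity information identifies a good grid. This suggests a general question. Is a bound of this form, with the approximation chosen by someone who knows the population, the true minimax risk for every family of queries?

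Two cases are well understood. For one linear functional on a convex model, a modulus of continuity determines the risk, both without privacy (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009) and under LDP (Rohde & Steinberger, 2020). For many queries and *noninteractive* protocols, Edmonds et al. (2020) characterize the sample size up to a logarithmic factor by an approximate factorization norm. Edmonds et al. (2022) treat noninteractive learning. Interaction changes the answer already for quantiles (Aamand et al., 2025). Recent sharp interactive rates, such as those of Liu et al. (2026), concern particular losses and smoothness classes.

The general interactive theory is coarser. Reductions through statistical queries (Kasiviswanathan et al., 2011; Gupta et al., 2011; Feldman, 2017) lose powers of the inverse accuracy, as do the average-error bounds of Błasiok et al. (2019). Bounds based on decision–estimation coefficients (Foster et al., 2022; Chen & Rakhlin, 2025) leave a gap governed by the entropy of the model or of the possible answers. For $k$ queries this entropy can have order $k$, and for a CDF at accuracy $\alpha$ it is at least of order $1/\alpha$. Such losses can change the exponent of the rate.

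We reduce the gap to $\log k$, and to a universal constant at high confidence. Let $\Omega$ be the Hellinger modulus of the queries when an oracle chooses the channel for the true law. For $k$ bounded linear functionals on a convex dominated model, any finite $\varepsilon$ and any failure probability $\beta\le1/8$, the interactive minimax uniform error $R_n(\beta)$ satisfies

$$\frac1{20}\,\Omega\!\left(\frac{\log(1/\beta)}n\right)\le R_n(\beta)\le 4\,\Omega\!\left(\frac{\log(2k/\beta)}n\right).$$

No factor depends on the size of the sample space or the entropy of the model. To our knowledge, this is the first characterization of interactive LDP query release in maximum error that is tight within a logarithmic factor for every finite query family.

Oracle designs are classically approached by first estimating the unknown law (Chernoff, 1959; Steinberger, 2024). Here that step could be harder than the original problem, and our protocol avoids it. Each user reports a noisy interval for every query. A minimax argument supplies a channel whose intervals are valid in an exponential-moment sense and short *on average over queries*, for any prescribed weights and all laws at once. Interval lengths are observable, so exponential weighting can direct later users toward the queries whose intervals have been long.

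Several ingredients have precedents. The likelihood-ratio scores follow Juditsky & Nemirovski (2009). Choosing an experiment and its scores through one saddle point follows Lattimore & Szepesvári (2020), and the weights are those of Freund & Schapire (1997). The lower bound uses the product structure of transcripts, as in Braverman et al. (2016), Duchi & Rogers (2019) and Joseph et al. (2019). The new step is to weight the $k$ queries by their observed interval lengths, rather than weighting candidate laws or answer vectors.

Section 2 constructs the release, and Section 3 states its guarantees. Section 4 gives applications, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 A QUERY-WEIGHTED PRIVATE RELEASE

### 2.1 TARGETS AND PROTOCOLS

Users hold independent observations $X_1,\dots,X_n$ from a law $P$ on a measurable space $\mathcal X$. Unless stated otherwise, we assume the following.

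- The model $\mathcal P$ is convex and dominated by a $\sigma$-finite measure $\mu$. Domination is automatic when $\mathcal X$ is finite.
- The target $\theta=(\theta_1,\dots,\theta_k):\mathcal P\to\mathbb R^k$ is bounded and affine. The main example is $\theta_j(P)=Pf_j=\int f_j\,dP$.
- Bands should be short on a nonempty convex submodel $\mathcal P_0\subseteq\mathcal P$. For point estimation, $\mathcal P_0=\mathcal P$.

Fix $0<\varepsilon<\infty$, and put $\rho=\tanh(\varepsilon/2)$ and $N=n\rho^2$. A *private channel* is a Markov kernel $K$ from $\mathcal X$ such that $K(E\mid x)\le e^\varepsilon K(E\mid x')$ for all $E,x,x'$. Its output law under $P$ is $KP$.

**Definition 2.1.** *An interactive protocol generates a transcript with law*

$$M(dz\mid x_1,\dots,x_n)=\prod_{i=1}^n g_i(z,x_i)\,\nu(dz), \tag{1}$$

*where the $g_i$ are nonnegative and measurable and $\nu$ is $\sigma$-finite. Changing one $x_i$ may change the probability of any transcript event by a factor of at most $e^\varepsilon$.*

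This includes blackboard protocols with public coins that revisit users in an adaptive order: $g_i$ collects the message densities contributed by user $i$. A *sequential* protocol visits each user once. A *noninteractive* protocol chooses all channels in advance, possibly using public coins. We write $M_P$ for the transcript law under $P$, and include the analyst's randomness in the transcript.

A band is a list of $k$ intervals computed from the transcript. Let $W_n(\beta)$ be the infimum of those $w$ for which some interactive protocol and band have both of these properties:

- under every $P\in\mathcal P$, the band covers $\theta(P)$ with probability at least $1-\beta$;
- under every $Q\in\mathcal P_0$, all $k$ lengths are at most $w$ with probability at least $1-\beta$.

Similarly, $R_n(\beta)$ is the infimum of those $r$ for which some protocol and estimator satisfy $\|\widehat\theta-\theta(P)\|_\infty\le r$ with probability at least $1-\beta$ under every $P\in\mathcal P$. The minimax expected uniform error is $\overline R_n$.

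### 2.2 THE ORACLE MODULUS

Write $H^2(\nu,\nu')=1-\int\sqrt{d\nu\,d\nu'}$. For $h>0$, a law $Q$ and a private channel $K$, put

$$\Omega(h;Q,K)=\sup\big\{\|\theta(P)-\theta(Q)\|_\infty:\ P\in\mathcal P,\ H^2(KP,KQ)\le h\big\}.$$

This measures how far the target can move from $\theta(Q)$ while a single report changes little. Define

$$\Omega(h)=\sup_{Q\in\mathcal P_0}\inf_K\Omega(h;Q,K),\qquad \Omega^{\mathrm{NI}}(h)=\inf_K\sup_{Q\in\mathcal P_0}\Omega(h;Q,K). \tag{2}$$

Both quantities involve only one user. In the first, the channel may depend on $Q$. Using two nested models parallels the between-class modulus of Cai & Low (2004).

### 2.3 INTERVAL-VALUED REPORTS

The next lemma replaces the family of oracle channels by one channel that does not depend on $Q$. In exchange, its guarantee on length is an average over queries.

**Lemma 2.2** (Design lemma)**.** *Let $h,\tau>0$ and $\delta>\Omega(h)$, and put $\vartheta=2h\theta/\delta$. For every probability vector $\lambda$ on $\{1,\dots,k\}$, there is a private channel with finitely many outputs $(L_j,U_j)_{j\le k}\in\mathbb R^{2k}$ such that*

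$$\mathbb E_Pe^{\vartheta_j(P)-U_j}\le1,\qquad \mathbb E_Pe^{L_j-\vartheta_j(P)}\le1\qquad(P\in\mathcal P,\ j\le k), \tag{3}$$

$$\sum_{j=1}^k\lambda_j\,\mathbb E_Qe^{(U_j-L_j)/4}\le e^{h+\tau}\qquad(Q\in\mathcal P_0). \tag{4}$$

An individual report need not satisfy $L_j\le U_j$.

### 2.4 REWEIGHTING AND THE SIMULTANEOUS BAND

Set $h=\log(2k/\beta)/n$ and $\tau=(\log2)/n$, and choose $\delta>\Omega(h)$. Before visiting user $i$, compute

$$\lambda_{i,j}\ \propto\ \exp\Big\{\frac14\sum_{s<i}(U_{s,j}-L_{s,j})\Big\}. \tag{5}$$

User $i$ applies the channel of Lemma 2.2 for these weights and reports $(L_{i,j},U_{i,j})_{j\le k}$. With bars denoting averages over users, release

$$\mathcal I_j=\frac{\delta}{2h}\,\big[\,\overline L_j-h,\ \overline U_j+h\,\big],\qquad \widehat\theta_j=\frac{\delta}{2h}\cdot\frac{\overline L_j+\overline U_j}2. \tag{6}$$

Every user applies one private channel, so the protocol is sequential and $\varepsilon$-LDP.

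## 3 MINIMAX GUARANTEES FOR BANDS AND ESTIMATES

### 3.1 BAND LENGTH AND UNIFORM RISK

**Theorem 3.1** (Interactive minimax characterization)**.** *Under the assumptions of Section 2.1, for all $n,k\ge1$, $0<\varepsilon<\infty$ and $0<\beta\le1/8$,*

$$\frac1{10}\,\Omega\!\left(\frac{\log(1/\beta)}n\right)\le W_n(\beta)\le5\,\Omega\!\left(\frac{\log(2k/\beta)}n\right). \tag{7}$$

*The upper bound uses the sequential band* (6). *If also $\beta\le1/(2k)$, then $W_n(\beta)$ lies between $1/10$ and $10$ times $\Omega(\log(1/\beta)/n)$.*

**Corollary 3.2.** *If $\mathcal P_0=\mathcal P$ and $0<\beta\le1/8$, then*

$$\frac1{20}\,\Omega\!\left(\frac{\log(1/\beta)}n\right)\le R_n(\beta)\le4\,\Omega\!\left(\frac{\log(2k/\beta)}n\right),\qquad \frac{\Omega(1/n)}{160}\le\overline R_n\le\frac52\,\Omega\!\left(\frac{\log(2k)}n\right).$$

*The lower bounds here and in Theorem 3.1 also hold for infinite families of functionals.*

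Thus revisiting users improves accuracy by at most a universal factor when $\beta\le\min\{1/8,1/(2k)\}$. For other tasks, full interaction can be exponentially more powerful than sequential interaction (Joseph et al., 2020).

The noninteractive counterpart is essentially the one-functional theory followed by a union bound. We record it for comparison.

**Proposition 3.3.** *Theorem 3.1 and Corollary 3.2 hold for noninteractive protocols with $\Omega^{\mathrm{NI}}$ in place of $\Omega$.*

At high confidence, and up to constants, the benefit of interaction is therefore the exchange of infimum and supremum in (2).

### 3.2 AN EXPLICIT FORMULA THROUGH FACTORED BRACKETS

In this subsection, $\mathcal X$ is finite, $\mathcal P$ contains all laws on $\mathcal X$, and $\theta_j(P)=Pf_j$. A *factored bracket system* consists of a map $\phi$ from $\mathcal X$ into a Euclidean unit ball and functions satisfying

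$$l_j=c_j^-+\langle a_j^-,\phi\rangle\ \le\ f_j\ \le\ u_j=c_j^++\langle a_j^+,\phi\rangle\qquad\text{on }\mathcal X.$$

Its norm is $\Gamma=\max_{j,\pm}\|a_j^\pm\|$. Taking the infimum over such systems, define

$$\mathcal B_Q(t)=\inf\Big\{\max_jQ(u_j-l_j)+t\,\Gamma\Big\},\qquad \mathcal B(t)=\sup_{Q\in\mathcal P_0}\mathcal B_Q(t). \tag{8}$$

**Theorem 3.4** (Bracket formula)**.** *In this setting, let $0<\varepsilon\le1$. Then $\frac15\mathcal B(\sqrt h/\rho)\le\Omega(h)\le4\mathcal B(\sqrt h/\rho)$ for every $h>0$. Consequently, for $0<\beta\le1/8$,*

$$\frac1{50}\,\mathcal B\!\left(\sqrt{\frac{\log(1/\beta)}N}\right)\le W_n(\beta)\le20\,\mathcal B\!\left(\sqrt{\frac{\log(2k/\beta)}N}\right). \tag{9}$$

Since $\mathcal B(st)\le s\mathcal B(t)$ for $s\ge1$, the two sides differ by a factor $O(\sqrt{\log(2k)})$. The lower bound uses a duality between indistinguishability and sandwiching, analogous to the one for polynomials in Bazzi (2009).

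For thresholds, bracket each query by its neighbors on a dyadic grid of depth $J$. Let $\phi$ list the node indicators divided by $\sqrt J$. Then $\Gamma\le J$, and (8) is at most the largest cell mass plus $Jt$. This is the form of the TreeOUE bound. Theorem 3.4 shows that the form is necessary and sufficient for every finite query family, once the brackets may depend on the population.

The upper bound also has an explicit implementation with short messages.

**Proposition 3.5.** *In the setting of Theorem 3.4, let $\mathcal P_0=\mathcal P$, $t=\sqrt{\log(2k/\beta)/N}\le1$ and $\delta>\mathcal B(t)$. A sequential public-coin protocol with one bit per user attains band length $C\delta$, for a universal constant $C$. Each user's channel is found by a semidefinite feasibility program of size polynomial in $k$ and $|\mathcal X|$.*

### 3.3 THE LOGARITHM AND THE CONVEXITY ASSUMPTION

For $k$ copies of one functional, the lower bounds above have the correct order at every $\beta\le1/8$. The next result shows that the upper bounds can be correct instead. It also shows that convexity cannot be omitted.

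**Proposition 3.6.** *Let $0<\varepsilon\le1$ and $k\ge4$.*

(a) *For the $k$ point probabilities of an arbitrary law on $\{1,\dots,k\}$, we have $\mathcal B(t)\le t$. If $N\ge\log k$, then $R_n(1/8)\ge\frac1{16}\sqrt{(\log k)/N}$.*

(b) *There are $k$ bounded linear queries on a nonconvex model for which $\Omega(h)=0$ whenever $h<\rho^2/8$, although $R_n(1/8)\ge1/2$ whenever $N\le k/100$.*

## 4 APPLICATIONS

### 4.1 AGNOSTIC LEARNING

Let $\mathcal H$ contain $k\ge2$ distinct classifiers from a finite set $\mathcal X$ to $\{-1,1\}$. Users hold pairs $(X,Y)$ from an arbitrary law. Let $\mathcal E_n(\beta)$ be the minimax excess classification error over $\mathcal H$, at failure probability $\beta$. The protocol may be fully interactive and may output a classifier outside $\mathcal H$.

**Theorem 4.1** (Learning and uniform estimation)**.** *Let $\Omega$ be the modulus of the $k$ classification errors, with $\mathcal P_0=\mathcal P$ the set of all laws. For $0<\varepsilon<\infty$ and $0<\beta\le1/8$,*

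$$\frac1{200}\,\Omega\!\left(\frac{\log(1/\beta)}n\right)\le\mathcal E_n(\beta)\le8\,\Omega\!\left(\frac{\log(2k/\beta)}n\right).$$

*The upper bound uses a sequential protocol whose output belongs to $\mathcal H$.*

When also $\beta\le1/(2k)$, finding one good classifier is as hard as estimating the errors of all of them, up to universal factors in accuracy. For $\varepsilon\le1$, both tasks are governed by (8).

### 4.2 DISTRIBUTION FUNCTIONS AND HALFSPACES

The halfspace probabilities of a law on $\mathbb R^d$ give the CDF of every linear projection. For $0<t\le1$, put

$$\psi_1(t)=t\log(e/t),\qquad\psi_d(t)=t^{2/(d+1)}\quad(d\ge2).$$

**Corollary 4.2.** *Fix $d\ge1$, and let $0<\varepsilon\le1$ and $0<\beta\le1/8$. Take the probabilities of all halfspaces as targets. There are positive constants $c_d,C_d,t_d$, depending only on $d$, with the following properties.*

(a) *For arbitrary laws on any public set of $D\ge2$ points in $\mathbb R^d$, if $t'=\sqrt{\log(D/\beta)/N}\le1$, then $R_n(\beta)\le C_d\psi_d(t')$.*

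(b) *Suppose $t=\sqrt{\log(1/\beta)/N}\le t_d$. Then $R_n(\beta)\ge c_d\psi_d(t)$ for the class of densities between $1/2$ and $3/2$ on $[0,1]^d$. The same holds for arbitrary laws on the grid $\{1/m,\dots,1\}^d$ when $m\ge C_d/\psi_d(t)$.*

(c) *The bound in* (a) *and the grid bound in* (b) *also hold for the excess error in agnostic learning of halfspaces.*

On these grids the bounds match when $\beta\le1/D$. For the density class they match when $\beta\le1/N$, by rounding to a grid with $m=\lceil N\rceil$. In particular, the TreeOUE rate $(\log N)^{3/2}/\sqrt N$ is optimal on that class at confidence $1-1/N$. Corollary 4.2 does not by itself determine the expected CDF risk.

Part (a) requires no regularity of the law or the point set. For thresholds at fixed small error and fixed confidence, it uses $O(\varepsilon^{-2}\log D)$ users. Noninteractive protocols need at least order $\varepsilon^{-2}\log^2D$ (Edmonds et al., 2020).

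## 5 CONCLUDING REMARKS

On convex dominated models, interaction compensates for ignorance of the population when private reports are designed. A lower bound for $n$ interacting users can be proved by studying one channel at one law. A matching high-confidence upper bound can be proved by constructing a channel, or a bracket system, for each law separately.

Three limitations remain. The protocol uses $n$ rounds, and we have not determined how many a given query family needs. Outside Proposition 3.5, its channels come from a minimax theorem and carry no computational guarantee. Finally, Section 3.3 shows that the modulus alone cannot determine the risk up to constants at a fixed confidence level.

## A AUXILIARY RESULTS

We use the following form of the minimax theorem (Fan, 1953). Suppose a real payoff is affine in each of two arguments, both ranging over convex sets. If the minimizing set is compact Hausdorff and the payoff is continuous in that argument, then the minimum and supremum can be exchanged. We also use $\mathrm{KL}\le\chi^2$, $\mathrm{TV}^2\le2H^2$, and the inequalities of Pinsker and Fano.

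### A.1 SCALING

**Lemma A.1.** *For $s\ge1$, we have $\Omega(sh;Q,K)\le s\,\Omega(h;Q,K)$. The same inequality holds for $\Omega$ and $\Omega^{\mathrm{NI}}$.*

*Proof.* For $0\le a\le1$, the law $P_a=(1-a)Q+aP$ belongs to $\mathcal P$. Since $H^2$ is convex and $\theta$ is affine,

$$H^2(KP_a,KQ)\le aH^2(KP,KQ),\qquad\theta(P_a)-\theta(Q)=a\{\theta(P)-\theta(Q)\}. \tag{10}$$

Take $a=1/s$. □

### A.2 DIVERGENCE BOUNDS

**Lemma A.2.** (a) *For probability measures $\nu,\nu'$, we have $\mathrm{KL}(\nu\,\|\,(\nu+\nu')/2)\le2H^2(\nu,\nu')$.*

(b) *If $0<\beta\le1/8$ and $\mathrm{KL}(M\|M')\le\frac25\log(1/\beta)$, then $M(E)\ge3/4$ implies $M'(E)>\beta$.*

*Proof.* With densities $p,q$, the divergence in (a) is at most

$$\int\frac{(p-q)^2}{2(p+q)}\le\int(\sqrt p-\sqrt q)^2=2H^2(\nu,\nu').$$

If the conclusion of (b) failed, data processing would give

$$\mathrm{KL}(M\|M')\ge\tfrac34\log(1/\beta)-\log2\ge\tfrac5{12}\log(1/\beta),$$

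contrary to the hypothesis. □

**Lemma A.3.** *For a private channel $K$ and a law $Q$, there is a jointly measurable function $\varphi_z(x)$ with $|\varphi_z(x)|\le e^\varepsilon-1$ such that $KP$ has density $1+P\varphi_z$ with respect to $KQ$. This holds for all $P\ll Q$, and for all $P$ when $\mathcal X$ is finite. In particular, $Q\varphi_z=0$ almost surely, and*

$$H^2(KP,KQ)\le\tfrac12\,\mathbb E_{z\sim KQ}(P\varphi_z)^2. \tag{11}$$

*Proof.* Privacy gives $e^{-\varepsilon}KQ\le K(\cdot\mid x)\le e^\varepsilon KQ$. Let $1+\varphi_z(x)$ be the density of $Q(dx)K(dz\mid x)$ with respect to $Q\times KQ$. For finite $\mathcal X$, use the density of $K(\cdot\mid x)$ with respect to $KQ$ at each $x$. The bound follows from $(\sqrt y-1)^2\le(y-1)^2$. □

For $\varepsilon\le1$, we will use $e^\varepsilon-1=(e^\varepsilon+1)\rho\le\sqrt{14}\,\rho$.

## B PROOFS FOR THE UPPER BOUND

### B.1 THE DESIGN LEMMA

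*Proof of Lemma 2.2.*

**Step 1: oracle channels.** For each $Q\in\mathcal P_0$, choose a private channel $K_Q$ with $\Omega(h;Q,K_Q)<\delta$. We claim that every $P\in\mathcal P$ satisfies

$$1-H^2(K_QP,K_QQ)\le\exp\big\{h-\tfrac12\|\vartheta(P)-\vartheta(Q)\|_\infty\big\}. \tag{12}$$

Put $\Delta=\|\theta(P)-\theta(Q)\|_\infty$, so that the right side is $e^{h-h\Delta/\delta}$. If $\Delta\le\delta$, this is at least one. Otherwise take $a=\delta/\Delta$ in (10). The target of $P_a$ is at distance $\delta$ from $\theta(Q)$, so

$$h<H^2(K_QP_a,K_QQ)\le aH^2(K_QP,K_QQ).$$

The left side of (12) is then at most $1-h\Delta/\delta\le e^{-h\Delta/\delta}$.

**Step 2: a game on a compact set of channels.** Let $B=\sup_{P\in\mathcal P}\|\vartheta(P)\|_\infty+\varepsilon/2+\tau$, and let $S=(\tau\mathbb Z\cap[-B,B])^{2k}$. Let $\mathcal C\subset L^\infty(\mu)^S$ consist of the nonnegative families $(K_s)_{s\in S}$ such that $\sum_sK_s=1$ and

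$$\int K_sp\,d\mu\le e^\varepsilon\int K_sq\,d\mu\qquad\text{for all }s\in S\text{ and all probability densities }p,q.$$

This set is convex, bounded and weak-* closed, hence weak-* compact. The displayed condition says that $\operatorname{ess\,sup}K_s\le e^\varepsilon\operatorname{ess\,inf}K_s$. The channel and privacy constraints therefore hold outside one null set. On that set, copy the row of a point outside it. Each member of $\mathcal C$ thus has a version that is a private channel into $S$.

An opponent chooses $m=(Q,(P_j^+,P_j^-)_{j\le k})\in\mathcal P_0\times\mathcal P^{2k}$. Writing the output of $K$ as $(L_j,U_j)_{j\le k}$, define

$$G(K,m)=\sum_j\lambda_j\Big[\tfrac12\mathbb E_Qe^{(U_j-L_j)/2}+\tfrac14\mathbb E_{P_j^+}e^{\vartheta_j(P_j^+)-U_j}+\tfrac14\mathbb E_{P_j^-}e^{L_j-\vartheta_j(P_j^-)}\Big].$$

This is affine in $K$. It is weak-* continuous because all laws are dominated by $\mu$.

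**Step 3: a response to each move.** Fix $m$, and let $r_j^\pm=d(K_QP_j^\pm)/d(K_QQ)$. These densities can be taken in $[e^{-\varepsilon},e^\varepsilon]$. Apply $K_Q$ to obtain $z$, and output

$$U_j=\frac{\vartheta_j(P_j^+)+\vartheta_j(Q)+\log r_j^+(z)}2,\qquad L_j=\frac{\vartheta_j(P_j^-)+\vartheta_j(Q)-\log r_j^-(z)}2.$$

Direct calculation and (12) give

$$\mathbb E_{P_j^+}e^{\vartheta_j(P_j^+)-U_j}=\mathbb E_Qe^{U_j-\vartheta_j(Q)}=e^{\{\vartheta_j(P_j^+)-\vartheta_j(Q)\}/2}\{1-H^2(K_QP_j^+,K_QQ)\}\le e^h.$$

In the same way,

$$\mathbb E_{P_j^-}e^{L_j-\vartheta_j(P_j^-)}=\mathbb E_Qe^{\vartheta_j(Q)-L_j}\le e^h.$$

Cauchy–Schwarz gives $\mathbb E_Qe^{(U_j-L_j)/2}\le e^h$. Now round each coordinate to $\tau\mathbb Z$. The resulting channel belongs to $\mathcal C$, and each exponent in $G$ changes by at most $\tau$. Hence $\min_{K\in\mathcal C}G(K,m)\le e^{h+\tau}$.

**Step 4: randomization does not help the opponent.** Let $m$ be random with finite support, and write $\mathsf E$ for expectation over $m$. Put $\overline Q=\mathsf EQ\in\mathcal P_0$. The first term of $G$ is affine in $Q$, so its average equals its value at $\overline Q$.

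For the second term, define

$$s_j=\log\mathsf Ee^{\vartheta_j(P_j^+)},\qquad y_j=e^{\vartheta_j(P_j^+)-s_j},\qquad\overline P_j^+=\mathsf E[y_jP_j^+].$$

Since $\mathsf Ey_j=1$, convexity gives $\overline P_j^+\in\mathcal P$. Since $\vartheta_j$ is affine, Jensen's inequality gives

$$\vartheta_j(\overline P_j^+)-s_j=\mathsf E[y_j\log y_j]\ge0.$$

Therefore, for every $K$,

$$\mathsf E\,\mathbb E_{P_j^+}e^{\vartheta_j(P_j^+)-U_j}=e^{s_j}\,\mathbb E_{\overline P_j^+}e^{-U_j}\le\mathbb E_{\overline P_j^+}e^{\vartheta_j(\overline P_j^+)-U_j}.$$

Treat the third term in the same way, with $-\vartheta_j$ in place of $\vartheta_j$. This yields one move $\overline m$ such that $\mathsf EG(K,m)\le G(K,\overline m)$ for all $K$.

Apply the minimax theorem to $\mathcal C$ and the finitely supported laws of $m$. By Step 3, some $K\in\mathcal C$ satisfies $\sup_mG(K,m)\le e^{h+\tau}$.

**Step 5: normalization.** For this channel, put

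$$A_j^+=\sup_{P\in\mathcal P}\mathbb E_Pe^{\vartheta_j(P)-U_j},\qquad A_j^-=\sup_{P\in\mathcal P}\mathbb E_Pe^{L_j-\vartheta_j(P)},\qquad b_j(Q)=\mathbb E_Qe^{(U_j-L_j)/2}.$$

These numbers are finite and positive. The opponent chooses the laws $P_j^\pm$ separately, so

$$\sum_j\lambda_j\big\{\tfrac12b_j(Q)+\tfrac14A_j^++\tfrac14A_j^-\big\}\le e^{h+\tau}\qquad(Q\in\mathcal P_0).$$

Replace the outputs by $U_j'=U_j+\log A_j^+$ and $L_j'=L_j-\log A_j^-$. They satisfy (3). Jensen's inequality and the weighted arithmetic–geometric mean inequality give

$$\mathbb E_Qe^{(U_j'-L_j')/4}\le b_j(Q)^{1/2}(A_j^+A_j^-)^{1/4}\le\tfrac12b_j(Q)+\tfrac14A_j^++\tfrac14A_j^-.$$

Summing against $\lambda$ proves (4). □

### B.2 COVERAGE AND LENGTH

*Proof of the upper bound in Theorem 3.1.* The protocol has finitely many histories, so the choice of channels is measurable. Inequalities (3) hold conditionally on each history. Iterating them gives, for every $P\in\mathcal P$,

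$$\mathbb E_Pe^{n\{\vartheta_j(P)-\overline U_j\}}\le1,\qquad\mathbb E_Pe^{n\{\overline L_j-\vartheta_j(P)\}}\le1. \tag{13}$$

By Markov's inequality and a union bound, (6) fails to cover with probability at most $2ke^{-nh}=\beta$.

Next let $Q\in\mathcal P_0$, and put

$$\Phi_i=\sum_j\exp\Big\{\frac14\sum_{s\le i}(U_{s,j}-L_{s,j})\Big\}.$$

By (5), $\Phi_i/\Phi_{i-1}=\sum_j\lambda_{i,j}e^{(U_{i,j}-L_{i,j})/4}$. Applying (4) conditionally on the past gives

$$\mathbb E_Q\Phi_n\le ke^{n(h+\tau)}=\beta e^{2nh}. \tag{14}$$

With probability at least $1-\beta$, we have $\Phi_n\le e^{2nh}$, and hence $\overline U_j-\overline L_j\le8h$ for all $j$. Every interval in (6) then has length at most $5\delta$. Let $\delta\downarrow\Omega(h)$.

If $\beta\le1/(2k)$, then $\log(2k/\beta)\le2\log(1/\beta)$, and Lemma A.1 gives the stated factor $10$. □

## C PROOFS FOR THE INTERACTIVE LOWER BOUND

### C.1 REDUCTION TO ONE CHANNEL

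**Lemma C.1.** *For every interactive protocol and law $Q$, there is a private channel $K$ such that*

$$\mathrm{KL}(M_Q\|M_P)=n\,\mathrm{KL}(KQ\|KP)\qquad\text{for all }P. \tag{15}$$

*If $0<\beta\le1/8$ and $H^2(KP,KQ)\le\log(1/\beta)/(5n)$, then*

$$M_Q(E)\ge3/4\quad\Longrightarrow\quad M_{(P+Q)/2}(E)>\beta. \tag{16}$$

*Proof.* On input $x$, choose $I$ uniformly from $\{1,\dots,n\}$. Give $x$ to user $I$, draw the other observations from $Q$, and run the protocol. Output $I$ and the transcript. This channel is private, because the privacy inequality survives integration over the other observations.

Write $Pg_i=\int g_i(z,x)P(dx)$. By (1), $M_P$ has density $\prod_iPg_i$. The density of $KP$ at $(i,z)$ is $n^{-1}Pg_i\prod_{i'\ne i}Qg_{i'}$. The ratios $Qg_i/Pg_i$ thus lie in $[e^{-\varepsilon},e^\varepsilon]$ almost surely under $M_Q$. Both sides of (15) equal

$$\sum_i\mathbb E_{M_Q}\log\frac{Qg_i}{Pg_i}.$$

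Apply (15) to $(P+Q)/2$. By Lemma A.2(a), the divergence is at most $2nH^2(KP,KQ)\le\frac25\log(1/\beta)$. Lemma A.2(b) gives (16). □

*Proof of the lower bound in Theorem 3.1.* Consider a band that meets both requirements with length $w$. Fix $Q\in\mathcal P_0$, and take $K$ from Lemma C.1. Put $h=\log(1/\beta)/(5n)$, and let $P\in\mathcal P$ satisfy $H^2(KP,KQ)\le h$.

For a coordinate $j$, let $E_j$ be the event that interval $j$ contains $\theta_j(Q)$ and has length at most $w$. Then $M_Q(E_j)\ge1-2\beta\ge3/4$. The law $P'=(P+Q)/2$ belongs to $\mathcal P$, and (16) gives $M_{P'}(E_j)>\beta$. Hence $E_j$ meets the event that interval $j$ contains $\theta_j(P')$. It follows that $|\theta_j(P)-\theta_j(Q)|\le2w$.

Thus $\Omega(h;Q,K)\le2w$. Since $Q$ was arbitrary, $\Omega(h)\le2w$, and Lemma A.1 gives $\Omega(5h)\le10w$. The argument treats one coordinate at a time, so it also applies to infinite families. □

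### C.2 CONSEQUENCES

*Proof of Corollary 3.2.* Centering intervals at an estimator, and taking midpoints of a band, give

$$W_n(\beta)/2\le R_n(\beta)\le W_n(\beta/2)/2.$$

Since $\log(4k/\beta)\le\frac54\log(2k/\beta)$, Theorem 3.1 and Lemma A.1 prove the first pair of bounds. Markov's inequality gives $\overline R_n\ge R_n(1/8)/8$, which proves the lower bound in expectation.

For the upper bound in expectation, run the protocol with $\beta=1$, so that $h=\log(2k)/n$. Equations (13) and (14) remain valid. We have

$$\Big|\frac{\overline L_j+\overline U_j}2-\vartheta_j\Big|=\frac{\overline U_j-\overline L_j}2+\max\{\vartheta_j-\overline U_j,\ \overline L_j-\vartheta_j\}.$$

By Jensen's inequality and (14), the expected maximum over $j$ of the first term is at most $4h$. By (13), that of the second is at most $h$. Multiplying by $\delta/(2h)$ gives $5\delta/2$. □

*Proof of Proposition 3.3.* For a noninteractive protocol, let $K$ output the public coins, a uniform user index and that user's report. This channel satisfies (15) for every $Q$. The preceding lower-bound proof therefore bounds $\Omega^{\mathrm{NI}}$.

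Conversely, if $\delta>\Omega^{\mathrm{NI}}(h)$, one channel $K_*$ can serve as $K_Q$ for all $Q$ in (12). Repeat Appendix B.1 for each coordinate separately. This time minimize over kernels from the output space of $K_*$ into the finite grid. They form a weak-* compact convex set, because $K_*(\cdot\mid x_0)$ dominates all output laws for any fixed $x_0$. The response in Step 3 belongs to this set.

Each user now sends one report through $K_*$, and the analyst applies all $k$ kernels to it. The resulting scores satisfy (3), and they satisfy (4) for every $\lambda$. Appendix B.2 and the proof of Corollary 3.2 apply unchanged. □

*Proof of Proposition 3.6.* For (a), take $\phi(x)$ to be the $x$th standard basis vector and $l_j=u_j=f_j$. This gives $\mathcal B(t)\le t$.

Let $Q$ be uniform, and put $\gamma=\frac18\sqrt{(\log k)/N}$. Let $P_j$ be the mixture of $Q$ and a point mass at $j$, with weights $1-\gamma$ and $\gamma$. Their target vectors are at mutual distance $\gamma$. Apply (15) with base law $P_j$, followed by Lemma A.3, to obtain

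$$\mathrm{KL}(M_{P_j}\|M_Q)\le n(e^\varepsilon-1)^2\gamma^2\le\tfrac14\log k.$$

By Fano's inequality, every rule for identifying $j$ has average error probability at least $1/4$. Hence $R_n(1/8)\ge\gamma/2$.

For (b), let $Q$ be uniform on $\{-1,1\}^k$, let $f_j(x)=x_j$, and put $dP_j=(1+x_j)\,dQ$. Take $\mathcal P_0=\mathcal P=\{P_1,\dots,P_k\}$. Randomized response on $x_j$ separates $P_j$ from every other member by total variation $\rho/2$. Thus $\Omega(h)=0$ for $h<\rho^2/8$.

For any protocol, (15), Lemma A.3 and Bessel's inequality give

$$\sum_j\mathrm{KL}(M_Q\|M_{P_j})\le ne^\varepsilon\,\mathbb E_z\sum_j\{Q(f_j\varphi_z)\}^2\le38N.$$

By Pinsker's inequality, the average probability of identifying $j$ is at most $1/k+\sqrt{19N/k}<7/8$. An estimate with uniform error below $1/2$ would identify $j$. □

## D PROOFS FOR FACTORED BRACKETS

We use a Gaussian version of the vector randomizer of Duchi et al. (2018). By adding a coordinate, assume $\|\phi(x)\|=1$ for all $x$. Draw a public standard Gaussian vector $g$. The user sends a sign $Y$ with conditional mean $\rho\operatorname{sign}\langle g,\phi(x)\rangle$. This channel is private. The statistic $T_a=\sqrt{\pi/2}\,Y\langle a,g\rangle/\rho$ satisfies

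$$\mathbb E(T_a\mid x)=\langle a,\phi(x)\rangle,\qquad|T_a|=\sqrt{\pi/2}\,|\langle a,g\rangle|/\rho. \tag{17}$$

*Proof of Theorem 3.4.* Fix $Q\in\mathcal P_0$, and put $t=\sqrt h/\rho$.

Given a bracket system of norm $\Gamma$, let $K$ be the channel just described. Suppose $H^2(KP,KQ)\le h$. Factor the difference of the output densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. Cauchy–Schwarz and (17) give

$$|\mathbb E_PT_a-\mathbb E_QT_a|\le\sqrt{2h}\,\sqrt{2\mathbb E_PT_a^2+2\mathbb E_QT_a^2}=2\sqrt\pi\,t\|a\|\le4t\|a\|.$$

Therefore

$$(P-Q)f_j\le(P-Q)u_j+Q(u_j-l_j)\le4t\Gamma+Q(u_j-l_j).$$

The lower bracket gives the same bound for $(Q-P)f_j$. Hence $\inf_K\Omega(h;Q,K)\le4\mathcal B_Q(t)$.

Conversely, take any private channel $K$, and put $\delta=\Omega(h;Q,K)$. With $\varphi$ from Lemma A.3, let $\phi(x)$ be the function $z\mapsto\varphi_z(x)/(e^\varepsilon-1)$ in $L^2(KQ)$. These finitely many vectors span a Euclidean space, have norm at most one, and satisfy $Q\phi=0$.

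Put $r=\sqrt{2h}/(e^\varepsilon-1)$. By (11), $\|P\phi\|\le r$ implies $|(P-Q)f_j|\le\delta$. If $\|P\phi\|>r$, apply this to the mixture (10) with weight $r/\|P\phi\|$. In either case,

$$|(P-Q)f_j|\le\delta+(\delta/r)\|P\phi\|.$$

It follows that

$$\max_P\ \min_{\|a\|\le\delta/r}\big\{(P-Q)f_j-\langle a,P\phi\rangle\big\}\le\delta.$$

Exchange the two extrema and evaluate at point masses. This gives a vector $a_j^+$ of norm at most $\delta/r$ such that

$$f_j\le u_j:=Qf_j+\delta+\langle a_j^+,\phi\rangle.$$

The same argument for $-f_j$ gives $l_j=Qf_j-\delta+\langle a_j^-,\phi\rangle\le f_j$. Since $Q(u_j-l_j)=2\delta$,

$$\mathcal B_Q(t)\le2\delta+\frac{t\delta}r=\Big(2+\frac{e^\varepsilon+1}{\sqrt2}\Big)\delta\le5\delta.$$

Take the infimum over $K$ and the supremum over $Q$. Theorem 3.1 then gives (9). □

*Proof of Proposition 3.5.* Put $\Gamma=\delta/t\ge\delta$. Consider the systems of norm at most $\Gamma$ that satisfy $u_j-l_j\le5\Gamma$ everywhere. Parametrize them by the constants $c_j^\pm$ and the Gram matrix of all vectors $a_j^\pm$ and $\phi(x)$. They form a compact convex set, described by linear constraints and one semidefinite constraint.

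For each $Q$, there is a system of norm at most $\Gamma$ with $\max_jQ(u_j-l_j)\le\delta$. Each $u_j-l_j$ has oscillation at most $4\Gamma$, so this system belongs to the set. By the minimax theorem, for every $\lambda$ the set has a member with

$$\sum_j\lambda_j\{u_j(x)-l_j(x)\}\le\delta\qquad\text{for all }x.$$

Finding such a member is the stated feasibility program.

Use its one-bit channel, and decode $\widehat u_j=c_j^++T_{a_j^+}$ and $\widehat l_j=c_j^-+T_{a_j^-}$. By (17), these variables and $\widehat u_j-\widehat l_j$ are sub-Gaussian about their means, with variance proxy $O(\Gamma^2/\rho^2)$.

Put $h=t^2\rho^2$ and $\eta=t\rho^2/(5\Gamma)$. Then

$$\eta\delta=h/5,\qquad(\eta\Gamma/\rho)^2=h/25,\qquad0\le\eta P(u_j-l_j)\le1.$$

Use the bracket inequalities, and $e^y\le1+2y$ on $[0,1]$. For a universal $C_1$ and every $P$, we obtain

$$\mathbb E_Pe^{\eta(Pf_j-\widehat u_j)}\le e^{C_1h},\qquad\mathbb E_Pe^{\eta(\widehat l_j-Pf_j)}\le e^{C_1h},\qquad\sum_j\lambda_j\mathbb E_Pe^{\eta(\widehat u_j-\widehat l_j)}\le e^{C_1h}.$$

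Choose weights proportional to $\exp\{\eta\sum_{s<i}(\widehat u_{s,j}-\widehat l_{s,j})\}$. Average the decoded endpoints, and extend each by $(C_1+1)h/\eta$. Since $nh=\log(2k/\beta)$, the two Markov arguments of Appendix B.2 apply. They give coverage at least $1-\beta$. They also show that, with probability at least $1-\beta$, all lengths are at most $3(C_1+1)h/\eta=15(C_1+1)\delta$. □

## E PROOFS FOR THE APPLICATIONS

### E.1 AGNOSTIC LEARNING

*Proof of Theorem 4.1.* For the upper bound, estimate all $k$ errors by Corollary 3.2 and choose the classifier with the smallest estimate.

For the lower bound, suppose a learner has excess error at most $\alpha$ with probability at least $1-\beta$ under every law. Put $\ell=\log(1/\beta)$ and $t=\sqrt{\ell/N}$.

**Step 1: a two-point bound.** Choose $x_0$ at which two members of $\mathcal H$ differ. Under $P_\pm$, let $X=x_0$ and $\mathbb P(Y=1)=1/2\pm\gamma$, where $\gamma=\min\{1/4,t/9\}$. Through any private channel, the two output laws have densities $1\pm2\gamma s(z)$ with respect to their average, where $|s|\le\rho$. By (15),

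$$\mathrm{KL}(M_{P_+}\|M_{P_-})\le32N\gamma^2\le\tfrac25\ell.$$

A wrong label at $x_0$ costs excess error $2\gamma$. Lemma A.2(b), applied to the event that the output label is $1$, therefore forces

$$\alpha\ge2\gamma=\min\{1/2,\,2t/9\}. \tag{18}$$

**Step 2: a channel built from the learner.** Fix a law $Q$ of $(X,Y)$. For $\sigma\in\{-1,1\}$, define a protocol $\Pi_\sigma$ as follows. With probability $1/2$, a user replaces $(x,y)$ by $(x,\sigma y)$. Otherwise the user draws $(x',y')\sim Q$ and takes $(x',-\sigma y')$. The learner is run on the resulting data. This local preprocessing preserves Definition 2.1.

Under $Q$, the output classifier $g$ has the same law in both protocols. Let $K_{-1}$ and $K_1$ be their channels from Lemma C.1 at $Q$. Let $K_0$ draw $g$ from this common law and release it, together with a randomized response on $\mathbf 1\{g(x)\ne y\}$. Finally, let $K$ choose one of these three channels uniformly and reveal the choice.

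**Step 3: bounding the modulus.** Suppose $H^2(KP,KQ)\le\ell/(15n)$. Each component channel then has squared Hellinger distance at most $\ell/(5n)$. Write

$$\Delta(g)=P\{g(X)\ne Y\}-Q\{g(X)\ne Y\}.$$

The bound for $K_0$ gives $\frac12\rho^2\,\mathbb E\Delta(g)^2\le\ell/(5n)$. By Markov's inequality, the event $|\Delta(g)|\le2t$ has probability at least $9/10$ under $Q$. By (16), it has probability greater than $\beta$ under $P'=(P+Q)/2$, in either protocol.

Fix $f\in\mathcal H$, and choose $\sigma$ with $\sigma\Delta(f)=-|\Delta(f)|$. When $\Pi_\sigma$ is run under $P'$, a classifier $g$ has error $1/2+\sigma\Delta(g)/4$ on the preprocessed data. The learner's guarantee gives $|\Delta(g)|\ge|\Delta(f)|-4\alpha$ with probability at least $1-\beta$. The two events intersect, so $|\Delta(f)|\le4\alpha+2t$.

Combining this with (18), we obtain

$$\Omega(\ell/(15n))\le\min\{1,\,4\alpha+2t\}\le13\alpha.$$

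Lemma A.1 gives $\Omega(\ell/n)\le195\alpha$. □

### E.2 HALFSPACES

Constants in this subsection depend only on $d$. We use the hierarchical cutting theorem of Chazelle (1993); see also Matoušek (1993).

*There are constants $b>1$ and $C$ with the following property. Given $M$ hyperplanes in general position in $\mathbb R^d$ and an integer $s\ge1$ with $b^s\le M$, there are nested subdivisions $\Xi_0=\{\mathbb R^d\},\Xi_1,\dots,\Xi_s$ into possibly unbounded simplices. Each cell has at most $C$ children, and $|\Xi_i|\le Cb^{id}$. The interior of each cell of $\Xi_i$ meets at most $Mb^{-i}$ of the hyperplanes.*

For $d=1$, repeated bisection gives this statement.

*Proof of Corollary 4.2(a).* Halfspaces induce $k\le2D^d$ subsets of $\mathcal X$. Fix a law $Q$, an integer $s\ge1$, and a positive rational probability vector $\lambda$ on these subsets.

For a large common denominator $M$, represent subset $j$ by $M\lambda_j$ halfspaces. Perturb their boundaries into general position, avoiding $\mathcal X$, and take a hierarchical cutting. Then move the points of $\mathcal X$ slightly off the cell boundaries. This can be done without changing membership in any of the $M$ halfspaces.

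Put $S=\sum_{i=1}^sb^{i(d-1)/2}$ and $w_i=b^{i(d-1)/2}/S$. Give $\phi(x)$ a coordinate $\sqrt{w_i}\,\mathbf 1\{x\in A\}$ for each $A\in\Xi_i$, $1\le i\le s$. Then $\|\phi(x)\|=1$.

For each of the $M$ halfspaces, let $l$ indicate the union of the cells of $\Xi_s$ inside it, and let $1-u$ indicate the union of those outside it. The difference $u-l$ indicates the crossed cells. Its average over the halfspaces is therefore at most $b^{-s}$ at every point.

Decompose each union into maximal cells of the hierarchy. The parent of a maximal cell is crossed by the boundary. The average number of maximal cells at level $i$ is thus at most $Cb^{i(d-1)}$. Each contributes $1/w_i$ to the squared coefficient norm. Hence the average of $\|a^+\|^2+\|a^-\|^2$ is at most

$$C\sum_{i=1}^sb^{i(d-1)}/w_i=CS^2.$$

For each subset $j$, keep the representative with the smallest cost

$$v_j=b^s\,Q(u_j-l_j)+S^{-2}\big(\|a_j^+\|^2+\|a_j^-\|^2\big).$$

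We obtain a bracket system with $\sum_j\lambda_jv_j\le C'$. Every probability vector is coordinatewise at most twice a positive rational one. So every $\lambda$ admits a system with $\sum_j\lambda_jv_j\le2C'$.

The attainable cost vectors form a convex set. To mix two systems with weights $p$ and $1-p$, concatenate their features with factors $\sqrt p$ and $\sqrt{1-p}$, do the same for their coefficients, and average the constants. This averages both the brackets and the squared norms.

If this convex set missed $(-\infty,3C')^k$, a separating hyperplane would give a probability vector $\lambda$ with $\sum_j\lambda_jv_j\ge3C'$ for every system. Hence some system has $\max_jv_j\le3C'$, and

$$\mathcal B_Q(t)\le C(b^{-s}+tS).$$

For $d=1$, we have $S=s$, and we choose $b^s\asymp1/t$. For $d\ge2$, we have $S\le Cb^{s(d-1)/2}$, and we choose $b^s\asymp t^{-2/(d+1)}$. In both cases $\mathcal B(t)\le C\psi_d(t)$ for $t\le1$. Since $\log(2k/\beta)\le C\log(D/\beta)$, Theorem 3.4 and Corollary 3.2 finish the proof. □

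*Proof of Corollary 4.2(b).* Let $Q$ be uniform on $[0,1]^d$, and put $h=\rho^2t^2=\log(1/\beta)/n$. Fix a private channel $K$, with $\varphi_z$ as in Lemma A.3. We show that $\Omega(h;Q,K)\ge c\psi_d(t)$ on the density class.

For $d=1$ and $v\in[0,1]$, let $P_v$ have density

$$1+\frac t2\sum_{j=1}^{\lfloor1/t\rfloor}\sin\{2\pi j(x-v)\}.$$

It lies between $1/2$ and $3/2$. Parseval's identity gives $\int_0^1(P_v\varphi_z)^2dv\le t^2(e^\varepsilon-1)^2/16$. By (11), some $v$ has $H^2(KP_v,KQ)\le h$.

The arc $[v,v+1/2]$, taken modulo one, has excess mass

$$\frac t{2\pi}\sum_{j\le1/t,\ j\text{ odd}}\frac1j\ \ge\ c\psi_1(t).$$

This excess is a difference of two values of $F_{P_v}-F_Q$. Some threshold probability therefore changes by at least half as much.

For $d\ge2$, choose a smooth function $\zeta$ supported in $(-1,1)$ with $\zeta^{(d-1)}(0)>0$. Scale it so that $\chi=\zeta^{(d)}$ satisfies $|\chi|\le1/4$. Then

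$$\int\chi=0,\qquad\int_{-1}^0\chi>0,\qquad|\widehat\chi(\xi)|^2\le C|\xi|^{d-1}\quad(\xi\in\mathbb R).$$

Translate the center of the cube to the origin, and let $B$ be its inscribed ball. For a unit vector $v$, an offset $y$ and $0<\alpha\le1/8$, put

$$r_{v,y}(x)=\mathbf 1_B(x)\,\chi\!\left(\frac{\langle v,x\rangle-y}\alpha\right),\qquad dP_{v,y}=(1+r_{v,y}-Qr_{v,y})\,dQ.$$

These densities lie between $1/2$ and $3/2$. The volume $V(y)$ of the slice of $B$ at offset $y$ is smooth and positive on $[-1/4,1/4]$. Uniformly over $|y|\le1/8$, we therefore have $Qr_{v,y}=O(\alpha^2)$. For small $\alpha$, it follows that

$$(P_{v,y}-Q)\{\langle v,x\rangle\le y\}=\alpha V(y)\int_{-1}^0\chi+O(\alpha^2)\ge c\alpha. \tag{19}$$

Since $Q\varphi_z=0$, we have $P_{v,y}\varphi_z=\int r_{v,y}\varphi_z$. As a function of $y\in\mathbb R$, this integral has a Fourier transform of modulus $\alpha|\widehat\chi(\alpha\xi)|\,|\widehat{\mathbf 1_B\varphi_z}(\xi v)|$. Plancherel's identity and polar coordinates give

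$$\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}\Big(\int r_{v,y}\varphi_z\Big)^2dy\,dv\le C\alpha^{d+1}\!\int_{\mathbb S^{d-1}}\!\int_{\mathbb R}|\xi|^{d-1}\big|\widehat{\mathbf 1_B\varphi_z}(\xi v)\big|^2d\xi\,dv\le C'\alpha^{d+1}\rho^2.$$

Average over $z$ and apply (11). Some $(v,y)$ with $|y|\le1/8$ satisfies $H^2(KP_{v,y},KQ)\le C\rho^2\alpha^{d+1}$. Take $\alpha=c't^{2/(d+1)}$ with $c'$ small enough that this is at most $h$. Equation (19) proves the claim.

For the grid, round each coordinate upward to a multiple of $1/m$. For densities bounded by $3/2$, this changes every halfspace probability by at most $C/m$. A private channel on the grid, composed with rounding, is a private channel on the cube. The grid modulus is therefore at least $c\psi_d(t)-2C/m$. This is at least $c\psi_d(t)/2$ when $C_d$ is large. The lower bound in Corollary 3.2 completes both cases. □

*Proof of Corollary 4.2(c).* The classifier that is positive on a halfspace $A$ has error

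$$P(X\in A,Y=-1)+P(X\notin A,Y=1).$$

Divide the users into three nearly equal groups. One group estimates $P(Y=1)$ by randomized response. In the second, users with $Y=1$ replace $X$ by a fixed point $x_0\in\mathcal X$. Part (a) then estimates

$$P(X\in A,Y=-1)+P(Y=1)\,\mathbf 1_A(x_0)$$

uniformly in $A$. The third group treats the other label in the same way. Allow failure probability $\beta/3$ per group, and choose the classifier with the smallest estimated error. This gives the upper bound.

For the lower bound, restrict to laws with $Y=-1$. Classification errors are then halfspace probabilities, so the modulus in Theorem 4.1 is at least the grid modulus bounded in part (b). □
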